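# Sparse Comparisons Come from Sparse Scores in Label Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule that ranks $k$ labels can be sparse in two senses: it may sort scores that each read few features, or each of its pairwise comparisons may read few features. The first property implies the second. We prove a converse on the Boolean cube. If every comparison depends on at most $s$ features, then the rule is induced exactly by scores that each depend on $2^{O(s^4)}(\log k)^{O(s^2)}$ features, and $2^{\Omega(s)}\log k$ features can be necessary. We then consider $r$-sparse scores perturbed by arbitrarily correlated noise. Under strict stochastic transitivity, the optimal predictor for the Kendall tau loss is induced by noiseless scores of sparsity $2^{O(r^3)}$, for any number of labels. An exponential dependence on $r$ is unavoidable. In both settings, the standard Copeland scores give bounds that are linear in $k$.

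## 1 Introduction

In Label Ranking (LR), a hypothesis maps a feature vector to an ordering of $k$ labels. Such a hypothesis is usually assembled in one of two ways. A *labelwise* method sorts $k$ real-valued scores, while a *pairwise* method combines $\binom k2$ binary classifiers.

Fotakis, Kalavasis and Psaroudaki (2021) use both approaches in a model where the observed ranking is $\operatorname{argsort}(\boldsymbol m(x)+\boldsymbol\xi)$. For noiseless data on $\{0,1\}^d$, they assume that each score $m_i$ is $r$-sparse, meaning that it depends on at most $r$ features, and they proceed labelwise. For noisy and incomplete data, they assume that the pairwise majorities are transitive, and they proceed pairwise. We ask whether these two descriptions lead to the same rankings.

**Definition 1 (Two Notions of Sparsity).** Let $h:\{0,1\}^d\to\mathbb S_k$ be a ranking rule, with $k\ge2$. Write $i<_x j$ if $h(x)$ places $j$ above $i$.

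- Let $R_{ij}$ be the set of features on which $\mathbf 1\{i<_xj\}$ depends. The rule has *$s$-sparse comparisons* if $|R_{ij}|\le s$ for all $i,j$.
- Scores $m_1,\dots,m_k:\{0,1\}^d\to[0,1]$ *represent* $h$ if $m_i(x)<m_j(x)$ whenever $i<_xj$. The *score sparsity* $\operatorname{sp}(h)$ is the least $r$ for which $r$-sparse scores represent $h$.

### 1.1 Problem Formulation and Contribution

Scores are latent, whereas comparisons are observable. Clearly, $r$-sparse scores have $2r$-sparse comparisons. In the other direction, the obvious choice is the Copeland score, which counts the labels that $i$ beats. It gives $\operatorname{sp}(h)\le s(k-1)$, and it can depend on $k$ features even when $1$-sparse scores exist.

**Problem 1 (Sparse Comparisons).** How large can $\operatorname{sp}(h)$ be when $h$ has $s$-sparse comparisons?

**Problem 2 (Noisy Median).** Let $h^\star$ be the optimal predictor in the noisy model with $r$-sparse scores and transitive majorities. How large can $\operatorname{sp}(h^\star)$ be?

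The original scores do not answer Problem 2, since even zero-mean noise can make $h^\star$ differ from $\operatorname{argsort}\circ\,\boldsymbol m$.

**Contribution 1.** For every fixed $s$, the answer to Problem 1 is at most polylogarithmic in $k$ and at least logarithmic. The bounds do not involve $d$.

**Contribution 2.** The worst case of Problem 2, over all $k$, $d$ and noise distributions, lies between $2^{r-3}$ and $2^{O(r^3)}$.

### 1.2 Related Work

Pairwise and labelwise decompositions are studied by Hüllermeier et al. (2008) and Cheng et al. (2013). Korba et al. (2017) describe the Kemeny median under stochastic transitivity, and Clémençon et al. (2018) extend this description to rankings with features. Ailon and Mohri (2008) turn a pairwise classifier into a ranking by QuickSort and bound the resulting loss. Recent criteria for representing pairwise data by scores appear in Pukdee et al. (2026) and Cheng (2026). These criteria do not concern the number of features that a score reads.

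**Comparison to Previous Work.** We know of no earlier bound for either problem that is sublinear in $k$. The closest structural results concern alternatives with separate inputs. For two alternatives, representability by scores is the theory of biorders (Doignon et al., 1984). For many alternatives, Mishra and Quadir (2014) represent non-bossy auction rules by an order on pairs consisting of a bidder and that bidder's value. In our setting, labels may share features, and Problem 1 does not say which features belong to which label.

**Earlier Techniques.** Reducing numerical representation to acyclicity is classical (Aleskerov et al., 2007). We use records of a random order (Rényi, 1962), as in randomized search trees (Seidel and Aragon, 1996). Greedily fixing the features of short certificates is familiar from decision tree complexity (Blum and Impagliazzo, 1987). Claim 7 is the random-subset argument for set pairs (Tuza, 1987). The noise in Theorem 4 follows the idea of McGarvey (1953).

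### 1.3 Notation

Logarithms are binary, and $s,r,w\ge1$. We write $i\le_xj$ if $i<_xj$ or $i=j$, and we note that $R_{ii}=\emptyset$. The *interval* $[i,j]_x$ consists of $i$, $j$ and the labels between them at $x$, whichever of the two is higher. For a partial assignment $\beta$, the point $x^\beta$ is $x$ overwritten by $\beta$. Probabilities over $z$ refer to the uniform distribution on $\{0,1\}^d$.

## 2 Our Results

### 2.1 Rankings with Sparse Comparisons

A feature that affects a comparison must be read by one of the two scores. This suggests an intermediate notion.

**Definition 2 (Cover).** A *cover* of $h$ is a family of sets $O_1,\dots,O_k\subseteq[d]$ with $R_{ij}\subseteq O_i\cup O_j$ for all $i,j$. Its *width* is $\max_i|O_i|$. Label $i$ *owns* the features in $O_i$.

The supports of representing scores form a cover, but a cover need not support any scores. For example, suppose that $1<_x2$ exactly when $x_1=x_2$. Then $O_1=\{1\}$, $O_2=\{2\}$ is a cover, yet no scores $m_1(x_1)$, $m_2(x_2)$ represent this rule.

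**Theorem 1 (Sparse Comparisons).** Let $h$ have $s$-sparse comparisons. Then $h$ has a cover of width at most $4s2^s\log(2k)$, and
$$\operatorname{sp}(h)\le 2^{O(s^4)}(\log k)^{O(s^2)}.$$

**Theorem 2 (A Logarithm Is Necessary).** Let $s$ be odd, and let $k=4^\ell$ with $\ell\ge\max\{1,(s-1)/2\}$. For some $d$, there is a rule $h$ with $s$-sparse comparisons whose covers all have width at least $2^{(s-5)/2}\log k$. The same lower bound therefore holds for $\operatorname{sp}(h)$.

For fixed $s$, the worst-case cover width is thus $\Theta(\log k)$, and the worst-case score sparsity is $(\log k)^{\Theta(1)}$. We leave open whether the latter is $O(\log k)$.

**Remark 1.** (i) A decision tree of constant depth depends on a constant number of features. Hence any everywhere-transitive family of constant-depth pairwise trees is equivalent to $k$ labelwise regression trees of depth polylogarithmic in $k$.

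(ii) Transitivity is needed on the whole cube. Take one feature $x_{ij}$ per pair, let it decide that pair, and restrict the domain to transitive tournaments. Swapping two adjacent labels changes only their feature, so $m_i$ or $m_j$ must read $x_{ij}$. Some score then reads at least $(k-1)/2$ features.

### 2.2 Median Rankings under Noise

Let $\sigma=\operatorname{argsort}(\boldsymbol m(x)+\boldsymbol\xi)$, with ties broken by label index. The vector $\boldsymbol\xi$ is independent of $x$, and its coordinates may be arbitrarily dependent. Let $p_{ij}(x)$ be the probability that $\sigma$ places $i$ above $j$. We combine two assumptions of Fotakis et al. (2021).

**Condition 1.**

1. (Sparsity) Each $m_i:\{0,1\}^d\to[0,1]$ is $r$-sparse.
2. (Strict Stochastic Transitivity) For every $x$, the relation $p_{ij}(x)>1/2$ is a strict total order.

We denote this order by $h^\star(x)$. It is the unique ranking that minimizes the expected Kendall tau distance to $\sigma$ given $x$ (Korba et al., 2017). Since $p_{ij}(x)$ is a function of $m_i(x)$ and $m_j(x)$, the supports of the scores form a cover of $h^\star$ of width at most $r$.

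**Theorem 3 (Bounded Covers and Noisy Medians).** If $h$ has a cover of width at most $w$, then $\operatorname{sp}(h)\le2^{O(w^3)}$. In particular, Condition 1 implies $\operatorname{sp}(h^\star)\le2^{O(r^3)}$.

**Theorem 4 (Exponential Cost of Noise).** For every $r\ge2$, there is an instance satisfying Condition 1, with $k=2^r+2$ and zero-mean noise in $[-1/4,1/4]^k$, for which $\operatorname{sp}(h^\star)\ge2^{r-3}$.

**Remark 2.** (i) A rule with $r'$-sparse scores is determined by its $k$ supports and the relative order of its at most $k2^{r'}$ score values. For fixed $r$, Theorem 3 therefore shows that there are only $2^{O(k\log(kd))}$ possible medians, over all scores and noise distributions.

(ii) Our upper bounds are existence results. We do not claim an efficient algorithm for finding the scores.

## 3 Technical Overview

**Proof Sketch of Theorem 1.** Suppose that label $i$ may read the features in $S_i$. Consider walks on pairs $(i,x)$ that either move to a higher label or flip a feature that the current label cannot read. Suitable scores exist if no closed walk contains a move of the first kind. Walks can be long, so we cannot afford to read every feature that a walk uses.

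We show by induction that any walk can be summarized by one intermediate label, called a *bridge*. A bridge may overwrite some features, but we must be able to protect any prescribed small set of them. Extending the walk adds features to this set, so the induction has to restore the slack that it consumes.

To restore it, we project every state of the walk into a single ranking, where its image is called its *shadow*. A label between a shadow and the final label gives a new bridge, provided that all labels on the walk read the features it owns. We find such a label by fixing a random priority order and repeatedly choosing the earliest candidate. Each label on the walk can reach the chosen label in two steps through lists of polylogarithmic size. These lists define the sets $S_i$.

**Proof Sketch of Theorem 3.** The reduction is the same, but priorities would introduce a factor $\log k$. We instead choose a candidate whose set of obstructing features is minimal under inclusion. Minimality lets each label locate these features within a list whose size depends only on $w$.

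## A Upper Bounds: Statements and Proofs

In Sections A.1 and A.2, the rule $h$ has $s$-sparse comparisons and $(O_i)$ is a cover of width at most $w$. A *state* is a pair $(i,x)\in[k]\times\{0,1\}^d$. Put $t_0=2s(2s+1)$.

### A.1 Definition and Properties of Bridges and Shadows

**Definition 3 (Bridge).** A *bridge* from $(i,x)$ to $(j,y)$ is a pair $(p,\beta)$, where $p$ is a label and $\beta$ is a partial assignment, such that
$$i\le_{x^\beta}p,\qquad p\le_{y^\beta}j,\qquad x^\beta=y^\beta\text{ on }O_p .$$
The bridge *avoids* a set $F$ if the domain of $\beta$ is disjoint from $F$. We write $(i,x)\preceq(j,y)$ if there are $2s+1$ such bridges with pairwise disjoint domains.

A bridge with empty domain may be repeated, so $\preceq$ is reflexive.

**Claim 1 (Locality).** If $(i,x)\preceq(j,y)$, then there is a *witness set* $T$ of at most $t_0$ features with the following property. Suppose that $x'=x$ on $T$, that $y'=y$ on $T$, and that $x',y'$ agree wherever $x,y$ agree. Then $(i,x')\preceq(j,y')$.

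*Proof.* Let $T$ be the union of the sets $R_{ip}\cup R_{pj}$ over the $2s+1$ bridges. The same bridges work for the new states. ∎

**Claim 2 (Transport).** If $(i,x)\preceq(j,y)$, $x=y$ on $O_q$, and $j\le_yq$, then $i\le_xq$.

*Proof.* One of the $2s+1$ bridges, say $(p,\beta)$, avoids $R_{iq}\cup R_{jq}$. At $y^\beta$ we then have $p\le j\le q$. The points $x^\beta$ and $y^\beta$ agree on $O_p\cup O_q\supseteq R_{pq}$. Hence $i\le p\le q$ at $x^\beta$. Since the bridge avoids $R_{iq}$, we get $i\le_xq$. ∎

**Definition 4 (Shadow).** Let $\alpha$ be a partial assignment with domain contained in $O_l$. The *shadow* $g_{l,\alpha}(z)$ is the lowest label $g$ in the ranking at $z$ that satisfies $(l,z^\alpha)\preceq(g,z)$. If there is no such label, the shadow is undefined, and events that mention it are taken to be false.

**Claim 3 (Shadows Produce Bridges).** Suppose that $(i,x)\preceq(l,v)\preceq(j,y)$, and let $T$ contain witness sets for both relations. Let $z=y$ on $T$, and put $\alpha=v|_{T\cap O_l}$ and $\beta=z|_{[d]\setminus T}$. Then:

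1. The shadow $g=g_{l,\alpha}(z)$ exists, and $g\le_zj$.
2. If $q\in[g,j]_z$ and $x,v,y$ agree on $O_q\cap T$, then $(q,\beta)$ is a bridge from $(i,x)$ to $(j,y)$.

*Proof.* We have $y^\beta=z$, so Claim 1 gives
$$(i,x^\beta)\preceq(l,v^\beta)\preceq(j,z).$$
The point $z^\alpha$ equals $v^\beta$ on $O_l$ and equals $z$ elsewhere.

Let $(p,\gamma)$ be a bridge from $(l,v^\beta)$ to $(j,z)$, and overwrite the three points $v^\beta,z^\alpha,z$ by $\gamma$. The first and third now agree on $O_p$. So the second agrees with both on $O_p$, and with the first on $O_l\cup O_p\supseteq R_{lp}$. Thus $(p,\gamma)$ is also a bridge from $(l,z^\alpha)$ to $(j,z)$. It follows that $(l,z^\alpha)\preceq(j,z)$, which proves Item 1.

For Item 2, the points $x^\beta,v^\beta,z^\alpha,z$ all agree on $O_q$. Claim 2, applied to $(l,z^\alpha)\preceq(g,z)$, gives $l\le q$ at $z^\alpha$. This also holds at $v^\beta$, which agrees with $z^\alpha$ on $O_l\cup O_q$. A second application of Claim 2 gives $i\le q$ at $x^\beta$. Finally, $q\le j$ at $z=y^\beta$. ∎

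### A.2 The Fan Problem

Both upper bounds reduce to one problem about intervals. Fix $e\in\{0,w\}$, and put
$$t=s+2s(2s+e),\qquad W=t+2t_0 .$$
We will use $e=0$ for Theorem 1 and $e=w$ for Theorem 3.

**Definition 5 (Fan).** A *fan* consists of a state $(j,y)$ and a nonempty finite family of triples $(l_c,\alpha_c,T_c)$. Here $|T_c|\le W$, and $\alpha_c$ has domain $T_c\cap O_{l_c}$. The index $c$ is *active* at $z$ if $z=y$ on $T_c$. Whenever $c$ is active at $z$, we require that $g_c(z):=g_{l_c,\alpha_c}(z)$ exists and that $g_c(z)\le_zj$.

Given sets $S_1,\dots,S_k\subseteq[d]$, put $D=[d]\setminus\bigcap_cS_{l_c}$. The sets *resolve* the fan if there are a point $z$, an index $c$ active at $z$, and a label $q\in[g_c(z),j]_z$ such that
$$O_q\cap D\cap T_c=\emptyset\qquad\text{and}\qquad|O_q\cap D|\le e .$$

**Theorem 5 (Reduction to Fans).** If sets $S_l\supseteq O_l$ resolve every fan, then $h$ is represented by scores in which each $m_l$ depends only on $S_l$.

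*Proof.* A *walk* is a sequence of states whose steps are of two kinds. An *ascent* moves from $(i,x)$ to $(j,x)$, where $i<_xj$. A *flip* keeps the label $i$ and changes one feature outside $S_i$.

For a walk, let $D$ be the set of features that are missing from $S_l$ for at least one label $l$ on it. All points of the walk agree outside $D$.

**Claim 4.** For every walk from $(i,x)$ to $(j,y)$ and every set $F$ of at most $t$ features, there is a bridge $(q,\beta)$ from $(i,x)$ to $(j,y)$ that avoids $F$ and satisfies $O_q\cap D\cap F=\emptyset$ and $|O_q\cap D|\le e$.

*Proof.* We use induction on the number $n$ of steps. For $n=0$, take $q=i$ and the empty assignment.

**Case 1: the last step flips a feature $a$.** Removing this step does not change $D$. Take the bridge $(q,\beta)$ given for the shorter walk. We have $a\in D$ and $a\notin O_j$. If $a\notin O_q$, or if $\beta$ assigns $a$, the same bridge works.

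Otherwise $a\in O_q\cap D$, so $a\notin F$. Moreover, the two endpoints of the shorter walk agree at $a$. Extend $\beta$ by their common value. This cancels the flip and gives the required bridge.

**Case 2: the last step is an ascent from $(j',y)$ to $(j,y)$.** Consider first any shorter walk, from a label $l$ to a label $l'$, with associated set $D'$. A bridge $(p,\gamma)$ given by induction remains a bridge when $\gamma$ is restricted to
$$R_{lp}\cup R_{pl'}\cup(O_p\cap D').$$
This set has at most $2s+e$ features. By the choice of $t$, we can therefore select $2s+1$ bridges in succession, each avoiding $R_{j'j}$ and the domains of the earlier ones.

Let $(l_c,x_c)$, for $0\le c\le n$, be the states of our walk. A bridge into $(j',y)$ that avoids $R_{j'j}$ is also a bridge into $(j,y)$. Applying the previous paragraph to the subwalks from $0$ to $c$ and from $c$ to $n-1$, we obtain
$$(i,x)\preceq(l_c,x_c)\preceq(j,y)$$
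for every $c<n$. This holds for $c=n$ as well, by the case $c=0$ and reflexivity.

Let $T_c$ be the union of $F$ and witness sets for these two relations, and put $\alpha_c=x_c|_{T_c\cap O_{l_c}}$. By Item 1 of Claim 3, these triples form a fan with state $(j,y)$. Its set $D$ is that of the walk.

Take $z,c,q$ that resolve the fan. Since $O_q\cap D\cap T_c=\emptyset$, the points $x,x_c,y$ agree on $O_q\cap T_c$. Item 2 of Claim 3 gives a bridge $(q,\beta)$ that avoids $T_c\supseteq F$. The two conditions on $O_q$ follow from the resolution. ∎

Now let $i<_xj$. If there were a walk from $(j,x)$ to $(i,x)$, Claim 4 with $F=R_{ij}$ would give $j\le i$ at $x^\beta$, and hence at $x$. So there is no such walk.

Define $m_i(x)$ to be the fraction of all states from which $(i,x)$ can be reached by a walk. Flips are reversible, so $m_i$ depends only on $S_i$. If $i<_xj$, every state that reaches $(i,x)$ also reaches $(j,x)$. The state $(j,x)$ reaches itself but not $(i,x)$. Thus $m_i(x)<m_j(x)$. ∎

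### A.3 Main Result for Sparse Comparisons

We fix a *priority order* on the labels, independent of the input. A label $q$ is a *record for $g$ at $z$* if $q$ is the earliest label of $[g,q]_z$ in this order. Note that the earliest label of an interval is a record for every label of that interval. Put $L=4\log(2k)$.

**Claim 5 (Few Records).** Some priority order satisfies
$$\mathbf E_z\Big[\max_g\#\{q:q\text{ is a record for }g\text{ at }z\}\Big]\le L.$$

*Proof.* Choose the order uniformly at random. Fix $g$ and $z$, and scan the ranking upward or downward, starting with $g$. The $\nu$-th scanned label is a record with probability $1/\nu$, and these events are independent (Rényi, 1962). So the number $X_g^\pm(z)$ of records in either direction satisfies
$$\mathbf E\,2^{X_g^\pm(z)}\le\prod_{\nu=1}^k(1+1/\nu)=k+1.$$
Hence some order has $\mathbf E_z\sum_{g,\pm}2^{X_g^\pm(z)}\le2k(k+1)\le4k^2$. Jensen's inequality gives $\mathbf E_z\max_{g,\pm}X_g^\pm(z)\le L/2$. Adding the two directions proves the claim. ∎

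Fix such an order. Let $O_i$ consist of the features $a$ for which
$$\Pr_z\big[a\in R_{iq}\text{ for some record }q\text{ for }i\text{ at }z\big]\ge2^{-s}.$$

**Claim 6 (A Small Cover).** These sets form a cover of width at most $w:=s2^sL$.

*Proof.* For each $i$, the displayed probabilities sum over $a$ to at most $sL$. This bounds the width.

Let $a\in R_{ij}$. With probability at least $2^{1-s}$, flipping $a$ at $z$ reverses $i$ and $j$. For such a point $z$, let $q$ be the earliest label of $[i,j]_z$. It is a record for both $i$ and $j$. By transitivity, the flip must change its comparison with one of them, so $a\in R_{iq}\cup R_{jq}$. One of the two alternatives has probability at least $2^{-s}$, and thus $a\in O_i\cup O_j$. ∎

*Proof of Theorem 1.* Use this cover with $e=0$, so that $W=12s^2+5s$. Put $N=6W+2$ and $\eta=2^{-(2N+1)W}$.

**Step 1: the sets $S_l$.** We define two lists of labels.

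- $A(l)$ contains $p$ if, for some assignment $\alpha$ to at most $W$ features of $O_l$, the label $p$ is a record for $g_{l,\alpha}(z)$ at $z$ with probability at least $\eta$.
- $A'(p)$ contains $q$ if $q$ is a record for $p$ at $z$ with probability at least $\eta$.

Set
$$S_l=O_l\cup\bigcup_{p\in A(l)}\ \bigcup_{q\in A'(p)}O_q .$$
There are at most $(2w+1)^W$ choices of $\alpha$. By Claim 5, each contributes at most $L/\eta$ labels to $A(l)$, and $|A'(p)|\le L/\eta$. Therefore
$$|S_l|\le w+w(2w+1)^W(L/\eta)^2\le2^{O(s^4)}(\log k)^{W+3}.$$
By Theorem 5, it remains to resolve an arbitrary fan.

**Step 2: short certificates.** Fix a fan, and put
$$J(z)=\bigcup_{c\text{ active at }z}[g_c(z),j]_z .$$
This set is either empty or an interval with top label $j$, and $j\in J(y)$.

Suppose that $q\in J(z)$ through the index $c$, and write $g=g_c(z)$. Let $C$ be the union of $T_c$, $R_{gq}$, $R_{qj}$ and a witness set for $(l_c,z^{\alpha_c})\preceq(g,z)$. Then $|C|\le W+2s+t_0\le2W$.

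Let $z'=z$ on $C$. Then $c$ is active at $z'$. Since $C$ contains the domain of $\alpha_c$, Claim 1 applies and gives $(l_c,(z')^{\alpha_c})\preceq(g,z')$. Hence $g_c(z')\le g\le q\le j$ at $z'$, so $q\in J(z')$. We call $C$ a *certificate* for $(z,q)$.

**Step 3: a greedy sequence.** Start with $F_0=\emptyset$. For $\nu=1,\dots,N$, consider all pairs $(z,q)$ with $z=y$ on $F_{\nu-1}$ and $q\in J(z)$. The pair $(y,j)$ always qualifies. Choose a pair $(z_\nu,q_\nu)$ whose label is earliest, take a certificate $C_\nu$ for it, and put $F_\nu=F_{\nu-1}\cup C_\nu$.

Let $B_\nu$ be the set of features in $F_\nu$ on which $z_\nu$ differs from $y$. Since $B_\nu\subseteq F_\nu\setminus F_{\nu-1}$, these sets are pairwise disjoint.

If $z=z_\nu$ on $F_\nu$, then $q_\nu\in J(z)$ by the certificate. By the greedy choice, it is the earliest label of $J(z)$. Thus
$$z=z_\nu\text{ on }F_\nu\quad\Longrightarrow\quad q_\nu\text{ is a record at }z\text{ for every label of }J(z).\tag{1}$$

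**Step 4: one label common to all lists.** For each of the $2W+2$ indices $\mu>4W$, the set $C_\mu$ meets at most half of $B_1,\dots,B_{4W}$. By averaging, there are an index $\nu\le4W$ and a set $G$ of at least $W+1$ indices $\mu>4W$ with $B_\nu\cap C_\mu=\emptyset$.

Let $\mu\in G$. Both $z_\nu$ and $z_\mu$ equal $y$ on $F_\nu\cap C_\mu$. So the conditions "$z=z_\nu$ on $F_\nu$" and "$z=z_\mu$ on $C_\mu$" are consistent, and together they fix at most $2WN$ features. Under them $q_\mu\in J(z)$, and (1) shows that $q_\nu$ is a record for $q_\mu$. Hence
$$q_\nu\in A'(q_\mu)\qquad\text{for every }\mu\in G.$$

Now take any index $c$ of the fan. Since $|T_c|\le W$, some $\mu\in G$ has $B_\mu\cap T_c=\emptyset$. The conditions "$z=z_\mu$ on $F_\mu$" and "$z=y$ on $T_c$" are then consistent, and they fix at most $(2N+1)W$ features. Under them $g_c(z)\in J(z)$, and (1) shows that $q_\mu$ is a record for $g_c(z)$. Hence $q_\mu\in A(l_c)$.

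It follows that $O_{q_\nu}\subseteq S_{l_c}$ for every $c$, that is, $O_{q_\nu}\cap D=\emptyset$. Since $q_\nu\in J(z_\nu)$, the fan is resolved. ∎

### A.4 Main Result for Bounded Covers

Let $(O_i)$ be any cover of width at most $w$. We may take $s=2w$, and we use $e=w$. Then $W=O(w^2)$, and we put $M=w(W+1)=O(w^3)$.

Call $q$ *visible from $g$ at $z$* if some set $E$ of at most $M$ features is disjoint from $O_q$ but meets $O_p$ for every other label $p\in[g,q]_z$.

**Claim 7 (Few Visible Labels).** At most $2^{M+w+1}$ labels are visible from $g$ at $z$.

*Proof.* Let $E^*$ be a uniformly random subset of $[d]$. If $q$ is visible by means of $E$, then with probability at least $2^{-M-w}$ the set $E^*$ contains $E$ and misses $O_q$. In that event, $q$ is the first label in a scan from $g$ toward $q$ that owns nothing in $E^*$. For each $E^*$, at most two labels have this property, one in each direction. ∎

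*Proof of Theorem 3.* Let $S_l$ consist of $O_l$ and all features $b$ such that, for some partial assignment $\alpha$ on $O_l$,
$$\Pr_z\big[b\text{ is owned by a label visible from }g_{l,\alpha}(z)\text{ at }z\big]\ge2^{-M}/w .$$
There are at most $3^w$ choices of $\alpha$, so Claim 7 gives
$$|S_l|\le w+3^w\cdot w2^M\cdot w2^{M+w+1}=2^{O(w^3)}.$$

Suppose that some fan is not resolved. Then $D_0=O_j\cap D$ is nonempty, since otherwise $z=y$ and $q=j$ would resolve it. For each $b\in D_0$, choose an index $c(b)$ with $b\notin S_{l_{c(b)}}$. Put
$$T=D_0\cup\bigcup_{b\in D_0}T_{c(b)},\qquad P(q)=O_q\cap D\cap T .$$
Then $|T|\le M$ and $P(j)=D_0$.

Fix a point $z$ with $z=y$ on $T$. Every index $c(b)$ is active at $z$, and
$$I=\bigcup_{b\in D_0}[g_{c(b)}(z),j]_z$$
is an interval. Among the labels $q\in I$ with $P(q)\subseteq D_0$, choose one for which $P(q)$ is minimal under inclusion. The set $P(q)$ is nonempty, since otherwise $q$ would resolve the fan. Choose $b\in P(q)$, and let $E=(D\cap T)\setminus P(q)$.

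Scan from $g_{c(b)}(z)$ toward $q$, and stop at the first label $q'$ that owns nothing in $E$. Such a label exists because $q$ qualifies. It lies in $I$ and is visible from $g_{c(b)}(z)$. Moreover $P(q')\subseteq P(q)$, so minimality gives $P(q')=P(q)$. In particular, $q'$ owns $b$.

We have found such a feature $b\in D_0$ for every $z$ in a set of probability at least $2^{-M}$. Since $|D_0|\le w$, a single feature $b$ occurs with probability at least $2^{-M}/w$. Then $b\in S_{l_{c(b)}}$, contrary to the choice of $c(b)$. So every fan is resolved, and Theorem 5 completes the proof. ∎

## B Lower Bounds

### B.1 Proof of Theorem 2

Write $s=2\tau+1$. The labels are the $k$ points of the affine plane over the field with $2^\ell$ elements. Keep $2^\tau$ parallel classes of lines, and fix a total order on these $2^{\tau+\ell}$ lines.

Each label has $\tau$ features of its own, which select one of the $2^\tau$ kept lines through it. Each kept line has a complete binary tree of depth $\ell$ whose leaves are its points. Every internal node has a new feature, which decides which of its two subtrees is placed above the other.

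We rank the labels first by the lines that they select. Labels that select the same line are ranked by the tree of that line. This defines a total order at every input. Two points share at most one line, so their comparison depends on their $2\tau$ selecting features and on at most one node feature. Thus the comparisons are $s$-sparse.

Consider any cover and any internal node. The feature of this node belongs to $R_{ij}$ for every leaf $i$ of its left subtree and every leaf $j$ of its right subtree. So all leaves of at least one of the two subtrees own it. Summing over the $\ell$ levels, each line accounts for at least $\ell2^{\ell-1}$ pairs consisting of a label and a feature that it owns. Some label therefore owns at least
$$\frac{2^{\tau+\ell}\cdot\ell2^{\ell-1}}{4^\ell}=2^{\tau-1}\ell=2^{(s-5)/2}\log k$$
features. ∎

### B.2 Proof of Theorem 4

**The scores.** Take $n=2^{r-1}+1$ *sites*. Site $u$ has a feature $x_u$, and $r-1$ further features that name another site as its *partner*. It carries two labels, $u_0$ and $u_1$, so $k=2n$.

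Choose numbers in $[0,1]$, all distinct: one number $\theta_u$ for each site and one number $\theta_{\{u,v\}}$ for each pair of sites. For $b\in\{0,1\}$, define
$$m_{u_b}(x)=\begin{cases}\theta_{\{u,v\}}&\text{if }x_u=b\text{ and }v\text{ is the partner of }u,\\ \theta_u&\text{if }x_u\ne b.\end{cases}$$
These scores are $r$-sparse. At most two labels share a score. This happens exactly for $u_{x_u}$ and $v_{x_v}$ when $u$ and $v$ name each other.

**The noise.** For each pair of sites $u<v$, consider the directed cycle
$$u_0\to v_0\to u_1\to v_1\to u_0 .$$
Choose one of these cycles and a starting label on it, both uniformly at random. Give its four labels, in cyclic order, the noise values $-3\varepsilon,-\varepsilon,\varepsilon,3\varepsilon$. Give all other labels independent noise, uniform on $[-3\varepsilon,3\varepsilon]$. Every coordinate has mean zero. Take $0<\varepsilon\le1/12$ small enough that the noise never reverses or ties unequal scores.

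Let $p\to q$ be an arc of one of the cycles. If that cycle is chosen, then $\xi_p<\xi_q$ with probability $3/4$. If another cycle is chosen, then $\xi_p$ and $\xi_q$ are independent and symmetric, and at least one of them is continuous, so this probability is $1/2$. Overall it exceeds $1/2$.

The majority relation therefore sorts by score and breaks each two-label tie in favor of the head of its arc. It is a strict total order, so Condition 1 holds.

**The bound.** Let $\boldsymbol m'$ represent $h^\star$, and fix sites $u<v$. Suppose that neither label of $u$ has a score depending on $x_v$, and that neither label of $v$ has a score depending on $x_u$. Fix all features other than $x_u,x_v$ so that $u$ and $v$ name each other.

Let $f(u_b)$ be the value of $m'_{u_b}$ when $x_u=b$, and define $f(v_b)$ in the same way. The four settings of $(x_u,x_v)$ give
$$f(u_0)<f(v_0)<f(u_1)<f(v_1)<f(u_0),$$
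which is impossible.

So each of the $\binom n2$ pairs of sites forces a different dependence of a score on a feature. Among the $2n$ scores, one depends on at least $(n-1)/4=2^{r-3}$ features. ∎
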